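\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Dual solutions of regularized optimal transport problems by truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study optimal transport with an $L^p$ penalty on the density of the plan
with respect to a product measure. Lorenz and Mahler proved that the dual
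problem has solutions and that, for $p\ge2$, all solutions lie in $L^q$, are
bounded from below and generate a plan with the prescribed marginals. We give a
short proof of this theorem for every $p>1$. Cutting the potentials off from
below at one fixed level decreases the dual objective. This confines the problem
to a ball in $L^q$ and yields existence and regularity at the same time.
The argument extends to general Young's functions.
\end{abstract}

\section{Introduction}

Let $\mu_1,\mu_2$ be probability measures on $\Omega_1,\Omega_2$, let $c$ be a
cost function on $\Omega=\Omega_1\times\Omega_2$, and let
$\lambda=\lambda_1\otimes\lambda_2$ be a finite reference measure. For a convex
function $\Phi$ and $\gamma>0$, the regularized transport problem is
\begin{equation}\tag{P}\label{P}
 \inf_u\ \int_\Omega c\,u\dd\lambda+\gamma\int_\Omega\Phi(u)\dd\lambda ,
\end{equation}
where $u$ ranges over the \emph{plan densities}, that is, the functions $u\ge0$
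for which $u\lambda$ has the marginals $\mu_1$ and $\mu_2$. Our subject is the
existence of solutions of the dual problem, first of all for $\Phi(t)=t^p/p$.
The obstacle is that the dual objective grows only linearly in the negative
parts of the potentials. It bounds them in $L^1$, which gives no weak compactness.

Lorenz, Manns and Meyer \cite{LMM} overcame this for $p=2$ and the Lebesgue
measure. They extend the objective to Radon measures, prove weak-$*$ lower
semicontinuity, pass to a limit and remove its singular parts. A separate
argument then improves the solution from $L^1$ to $L^2$. Lorenz and Mahler
\cite{LM} carried this over to general $\lambda$, with existence in $L^1$ for
$p>1$ and regularity in $L^q$ for $p\ge2$. For $p=2$, Nutz \cite{Nutz} gave a
different proof that allows more general costs. It approximates the primal
problem by problems with finitely many constraints, and then shows that a limit
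of functions $a_n(x_1)+b_n(x_2)$ is again of this form.

Short proofs are known when $\lambda=\mu_1\otimes\mu_2$ and $c$ is bounded; see
Di Marino and Gerolin \cite{DG}, Bayraktar, Eckstein and Zhang \cite{BEZ}, and
Gonz\'alez-Sanz, Eckstein and Nutz \cite{GEN}. In that case, optimizing one
potential with the other fixed bounds its oscillation by that of $c$. No such
bound holds for general $\lambda$ (Example~\ref{ex}). Dual attainment has also
been obtained from abstract duality theories, by L\'eonard \cite{Leo} for convex
integral functionals and by Beiglb\"ock, Pammer, Riess and Schrott \cite{BPRS}
for weak transport. For the entropy, see \cite{CLMW} and the recent variational
proof in \cite{BG}.

\subsection{Notation and problem statement}

We write $(a\oplus b)(x_1,x_2)=a(x_1)+b(x_2)$,
$(a\otimes b)(x_1,x_2)=a(x_1)b(x_2)$ and $t_\pm=\max(\pm t,0)$, and we read
$t_+^q$ as $(t_+)^q$. The norm $\norm{\cdot}_r$ is that of $L^r(\lambda)$ or
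$L^r(\lambda_i)$, according to the domain of the function. Pointwise statements
hold almost everywhere. For a pair of potentials $\alpha=(\alpha_1,\alpha_2)$ put
\[
 w_\alpha:=\alpha_1\oplus\alpha_2-c .
\]
Call $\alpha$ \emph{admissible} if $\alpha_i\in L^1(\lambda_i)$ and
$(w_\alpha)_+\in L^q(\lambda)$, where $1/p+1/q=1$. The dual problem for
$\Phi(t)=t^p/p$, as posed in \cite[Section 3.2]{LM}, is
\begin{equation}\tag{D}\label{D}
 \min_{\alpha\text{ admissible}}\ \Lambda(\alpha),\qquad
 \Lambda(\alpha):=\frac1q\norm{(w_\alpha)_+}_q^q
 -\gamma^{q-1}\sum_{i=1}^2\int_{\Omega_i}\alpha_i\dd\mu_i .
\end{equation}
We will see in \eqref{average} that $\Lambda$ is well defined, with values in
$(-\infty,\infty]$. Sections~\ref{sec:est} and~\ref{sec:exist} use the following
hypotheses.

\begin{assumption}\label{ass}
Let $1<p<\infty$, and let $(\Omega_i,\lambda_i)$ be finite measure spaces. The
probability measures $\mu_i=f_i\lambda_i$ have densities $f_i\in L^p(\lambda_i)$
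with $f_i\ge\delta>0$. The cost $c$ lies in $L^q(\lambda)$ and satisfies
$c\ge c_0$ for some $c_0\in\mathbb R$.
\end{assumption}

This contains the setting of \cite[Assumption 3.6]{LM}, where the $\Omega_i$
are compact subsets of $\mathbb R^n$ and $c$ is continuous.

\subsection{Contribution and Organization}

Theorem~\ref{main} contains the dual existence theorem of Lorenz and Mahler in
full, that is, both \cite[Proposition 3.12]{LM} and \cite[Theorem 3.13]{LM}.
Its proof consists of two estimates in Section~\ref{sec:est} and a short
argument in Section~\ref{sec:exist}. The only functional analysis it needs is
that a continuous convex function on a reflexive space attains its minimum on
a closed ball. Measure-valued potentials, approximating problems and duality
theorems are not used.

Several ingredients come from earlier work. Inequality \eqref{energy} is the
coercivity estimate of \cite[Lemma 2.5]{LMM} and \cite[Lemma 3.10]{LM}. Both
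papers also observe that a very negative potential carries too little mass, and
apply this to a solution already constructed. Improving near-minimizers by a
tangent inequality is familiar from \cite{BEZ}, and comparison with a truncation
is a classical device in the calculus of variations. The step we add is that a
single truncation level works for all normalized near-minimizers, so that the
lower bound is available \emph{before} any limit is taken.

Section~\ref{sec:young} is not needed for Theorem~\ref{main}. It extends the
argument to general Young's functions, which \cite[Remark 3.14]{LM} leaves open
for the direct approach. The $\Gamma$-convergence results of \cite{LM} are a
separate topic and are not treated here.

\section{Two estimates}\label{sec:est}

We may assume that
\begin{equation}\label{normal}
 \lambda_1(\Omega_1)=\lambda_2(\Omega_2)=1,\qquad \gamma=1,\qquad c\ge0 .
\end{equation}
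Indeed, define $s>0$ by $\lambda(\Omega)s^{q-1}=\gamma^{q-1}$ and substitute
$\lambda_i=\lambda_i(\Omega_i)\lambda_i'$, $c=sc'+c_0$ and
$\alpha=(s\alpha_1'+c_0,\,s\alpha_2')$. The primed data, with $\gamma'=1$, satisfy
\eqref{normal} and Assumption~\ref{ass} with a new $\delta$. We have
$\Lambda(\alpha)=\lambda(\Omega)s^q\Lambda'(\alpha')-\gamma^{q-1}c_0$, and the
measure $\gamma^{1-q}(w_\alpha)_+^{q-1}\lambda$ is unchanged.

Let $\alpha$ be admissible and $w=w_\alpha$. Integrate
$\alpha_1\oplus\alpha_2\le w_++c$ in the second variable and apply Jensen's
inequality to get
\begin{equation}\label{average}
 \Big\lVert\Big(\alpha_1+\int\alpha_2\dd\lambda_2\Big)_+\Big\rVert_q
 \le\norm{w_+}_q+\norm c_q .
\end{equation}
The same holds with the indices exchanged. Hence
$(\alpha_i)_+\in L^q(\lambda_i)\subset L^1(\mu_i)$, so $\Lambda(\alpha)$ is well
defined, and it is finite exactly when $\alpha_i\in L^1(\mu_i)$ for $i=1,2$.

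We have $\Lambda(0,0)=0$, and $\Lambda$ is invariant under the \emph{shifts}
$\alpha\mapsto(\alpha_1+t,\alpha_2-t)$, $t\in\mathbb R$. It is therefore enough to
consider pairs in
\[
 S:=\Big\{\alpha\text{ admissible}\ \Big|\ \Lambda(\alpha)\le0,\
 \int\alpha_1\dd\lambda_1=\int\alpha_2\dd\lambda_2\Big\}.
\]

\begin{lemma}[Positive parts]\label{positive}
There is $R>0$ such that $\norm{(\alpha_i)_+}_q\le R$ for all $\alpha\in S$ and
$i=1,2$.
\end{lemma}

\begin{proof}
Let $\alpha\in S$, $w=w_\alpha$ and $\rho=f_1\otimes f_2\ge\delta^2$. Since
$\sum_i\int\alpha_i\dd\mu_i=\int(w_+-w_-+c)\rho\dd\lambda$, the condition
$\Lambda(\alpha)\le0$ and H\"older's inequality give
\begin{equation}\label{energy}
 \frac1q\norm{w_+}_q^q+\delta^2\norm{w_-}_1
 \le\norm\rho_p\big(\norm{w_+}_q+\norm c_q\big).
\end{equation}
As $q>1$, this bounds $\norm{w_+}_q$, and then $\norm{w_-}_1$, uniformly on $S$.
The common mean of $\alpha_1$ and $\alpha_2$ equals
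$\frac12\int(w+c)\dd\lambda\ge-\frac12\norm{w_-}_1$. So \eqref{average} yields
$\norm{(\alpha_i)_+}_q\le\norm{w_+}_q+\norm c_q+\frac12\norm{w_-}_1$.
\end{proof}

Raising a very negative value of $\alpha_1$ lowers the linear part of $\Lambda$
at a rate of at least $\delta$, while the penalty hardly changes. The next lemma
makes this precise.

\begin{lemma}[Truncation]\label{truncation}
Put $N=2R^q/\delta$. If $\alpha\in S$ and $\beta_i=\max(\alpha_i,-N)$, then
$\norm{\beta_i}_q\le R+N$ and
\begin{equation}\label{gain}
 \Lambda(\beta)+\frac\delta2\sum_{i=1}^2\norm{\beta_i-\alpha_i}_1
 \le\Lambda(\alpha).
\end{equation}
\end{lemma}

\begin{proof}
The norm bound follows from $|\beta_i|\le(\alpha_i)_++N$. Put
$h_i=\beta_i-\alpha_i\ge0$ and $\sigma=(w_\beta)_+^{q-1}$. The tangent inequality
for the convex function $t\mapsto t_+^q/q$ at $w_\beta$, together with
$f_i\ge\delta$, gives
\[
 \Lambda(\beta)-\Lambda(\alpha)
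 \le\sum_{i=1}^2\Big(\int_\Omega\sigma h_i\dd\lambda-\delta\norm{h_i}_1\Big).
\]
Where $h_1(x_1)>0$ we have $\beta_1(x_1)=-N$. Since $c\ge0$, at such points
\[
 \sigma(x_1,\cdot)\le(\beta_2-N)_+^{q-1}\le\frac{(\beta_2)_+^q}{N}
 =\frac{(\alpha_2)_+^q}{N}.
\]
Hence $\int\sigma h_1\dd\lambda\le\frac{R^q}{N}\norm{h_1}_1
=\frac\delta2\norm{h_1}_1$. The same argument applies to $h_2$.
\end{proof}

\section{Existence of Solutions}\label{sec:exist}

\begin{theorem}[Dual solutions]\label{main}
Under Assumption~\ref{ass}, problem \eqref{D} has a solution. For every solution
$\bar\alpha$, the functions $\bar\alpha_i$ lie in $L^q(\lambda_i)$ and are bounded
from below, and
\[
 \bar u:=\gamma^{1-q}(\bar\alpha_1\oplus\bar\alpha_2-c)_+^{q-1}
\]
is a plan density, that is, $\int\bar u\dd\lambda_2=f_1$ and
$\int\bar u\dd\lambda_1=f_2$.
\end{theorem}

\begin{proof}
Assume \eqref{normal}. The functional $\Lambda$ is convex and continuous on the
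reflexive space $L^q(\lambda_1)\times L^q(\lambda_2)$. It therefore attains its
minimum on the ball $B=\{\beta\mid\max_i\norm{\beta_i}_q\le R+N\}$, and this
minimum is at most $\Lambda(0,0)=0$. Every admissible $\alpha$ with
$\Lambda(\alpha)\le0$ can be shifted into $S$, and Lemma~\ref{truncation} then
provides $\beta\in B$ with $\Lambda(\beta)\le\Lambda(\alpha)$. So a minimizer on
$B$ solves \eqref{D}.

Now let $\bar\alpha$ be any solution. The assertions are invariant under shifts,
so we may take $\bar\alpha\in S$. By \eqref{gain} and minimality, $\bar\alpha$
equals its truncation. Thus $\bar\alpha_i\ge-N$ and
$\bar\alpha_i\in L^q(\lambda_i)$.

Finally, for measurable $A\subset\Omega_1$ the function
$t\mapsto\Lambda(\bar\alpha_1+t\mathbf 1_A,\bar\alpha_2)$ is minimal at $t=0$. We
may differentiate under the integral, with the integrable majorant
$((w_{\bar\alpha})_++1)^{q-1}$ for $|t|\le1$. This gives
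$\int_{A\times\Omega_2}\bar u\dd\lambda=\mu_1(A)$. The second marginal follows by
symmetry.
\end{proof}

Primal existence and strong duality are now consequences.

\begin{corollary}\label{duality}
Under Assumption~\ref{ass}, $\bar u$ is the unique solution of \eqref{P} for
$\Phi(t)=t^p/p$, and the optimal value is $-\gamma^{1-q}\Lambda(\bar\alpha)$.
\end{corollary}

\begin{proof}
Let $w=w_{\bar\alpha}$. Since $(q-1)p=q$, we have $\bar u\in L^p(\lambda)$. Plan
densities outside $L^p(\lambda)$ have infinite objective. For a plan density
$u\in L^p(\lambda)$, Young's inequality gives
\[
 cu+\frac\gamma pu^p\ge(\bar\alpha_1\oplus\bar\alpha_2)\,u
 -\frac{\gamma^{1-q}}q w_+^q ,
\]
with equality exactly where $u=\bar u$. The integral of the right-hand side is
$-\gamma^{1-q}\Lambda(\bar\alpha)$.
\end{proof}

If the $\Omega_i$ are compact subsets of $\mathbb R^n$ with Borel measures
$\lambda_i$, continuous functions are dense in $L^q(\lambda_i)$. The infimum of
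$\Lambda$ over continuous potentials is then also $\Lambda(\bar\alpha)$.

\begin{example}\label{ex}
The exponent $q$ cannot be improved. Assume \eqref{normal} with $c=0$ and
$f_2=1$. By Jensen's inequality, $f_1\otimes1$ solves \eqref{P}. By
Corollary~\ref{duality}, every dual solution is then a shift of $(f_1^{p-1},0)$.
Here $f_1^{p-1}$ need not lie in $L^r(\lambda_1)$ for any $r>q$. For $p=2$ this
example appears in \cite{Nutz}.
\end{example}

\section{General Young's functions}\label{sec:young}

In this section $\mu_i=f_i\lambda_i$ are probability measures and $c$ is bounded
and measurable. We take $\Phi$ to be a quasi-Young's function in the sense of
\cite{LM} with $\Phi(t)/t\to\infty$ as $t\to\infty$. In particular, $\Phi$ is
convex, lower semicontinuous and bounded from below on $[0,\infty)$, and
$\Phi(0)\le0$. The Orlicz space $L^\Phi$ consists of the functions $v$ such that
$\Phi_+(k|v|)$ is integrable for some $k>0$. We will use the condition
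\begin{equation}\label{heart}
 \Phi_+(kf_i)\in L^1(\lambda_i)\quad\text{for all $k>0$ and $i=1,2$.}
\end{equation}
If $\Phi$ is real-valued and $\Phi(2t)\le C\Phi(t)$ for large $t$, as for $t^p/p$
and $t\log t$, this just says that $f_i\in L^\Phi$. We may again assume
\eqref{normal}: normalize the $\lambda_i$, replace $\Phi$ by
$\gamma L\Phi(\cdot/L)$ with $L=\lambda(\Omega)$, and add a constant to $c$.

We need two standard facts about a finite measure space \cite{FL}.
\begin{enumerate}
\item[(a)] If $\Theta\ge0$ satisfies $\Theta(t)/t\to\infty$ and
$\sup_n\int\Theta(|v_n|)<\infty$ with $v_n\in L^1$, then a subsequence of $(v_n)$
converges weakly in $L^1$ (de la Vall\'ee Poussin, Dunford--Pettis).
\item[(b)] An integral functional whose integrand is convex, lower semicontinuous
and bounded from below by a fixed integrable function is weakly lower
semicontinuous on $L^1$ (Fatou, Mazur).
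\end{enumerate}

\subsection{The primal problem}

The product $f_1\otimes f_2$ need not lie in $L^\Phi$, and \cite[Theorem 3.4]{LM}
assumes that it does. A different plan, from the family of Sarmanov \cite{Sar},
makes this assumption unnecessary.

\begin{lemma}\label{plan}
There are a plan density $\rho$ and $M>0$ with $\rho\le M(f_1\oplus f_2)$. If
$f_1,f_2\ge\delta>0$, then also $\rho\ge\eta:=\frac12\delta\min(\delta,1)$.
\end{lemma}

\begin{proof}
Choose $T\ge1$ such that $m_i:=\int\min(f_i,T)\dd\lambda_i\ge\frac23$ for $i=1,2$.
The probability densities $g_i=\min(f_i,T)/m_i$ satisfy
$\min(f_i,1)\le g_i\le\frac32\min(f_i,T)$. Hence $r_i=f_i-\frac12g_i$ has integral
$\frac12$ and satisfies $\frac14f_i\le r_i\le f_i$. The function
$\rho=r_1\otimes g_2+g_1\otimes r_2$ has the marginals $r_i+\frac12g_i=f_i$, and
both bounds hold with $M=\frac32T$.
\end{proof}

\begin{proposition}\label{primal}
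A plan density in $L^\Phi$ exists if and only if $f_1,f_2\in L^\Phi$. The infimum
in \eqref{P} is finite under \eqref{heart}. Whenever it is finite, it is attained
in $L^\Phi$, and the minimizer is unique if $\Phi$ is strictly convex.
\end{proposition}

\begin{proof}
Let $k>0$. For a plan density $u$, Jensen's inequality gives
$\Phi_+(kf_1)\le\int\Phi_+(ku)\dd\lambda_2$, and likewise for $f_2$. Conversely,
$\Phi_+$ is convex and nondecreasing, so
\begin{equation}\label{rho}
 \Phi_+(k\rho)\le\tfrac12\big(\Phi_+(2Mkf_1)\oplus\Phi_+(2Mkf_2)\big).
\end{equation}
This proves the first two claims. If the infimum is finite, a minimizing sequence
has a weak limit point in $L^1(\lambda)$ by (a). It is a plan density, and it is
optimal by (b). It lies in $L^\Phi$ because its objective is finite. If $\Phi$ is
strictly convex, the midpoint of two distinct minimizers would have a smaller
objective.
\end{proof}

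\subsection{The dual problem}

Let $\Psi(s)=\sup_{t\ge0}\,(st-\gamma\Phi(t))$, and define
\[
 \Lambda_\Phi(\alpha):=\int_\Omega\Psi(w_\alpha)\dd\lambda
 -\sum_{i=1}^2\int_{\Omega_i}\alpha_i\dd\mu_i,
 \qquad \alpha\in L^1(\mu_1)\times L^1(\mu_2).
\]

\begin{theorem}\label{general}
Let $\Phi$ be real-valued, let $f_1,f_2\ge\delta>0$, and assume \eqref{heart}.
Then $\Lambda_\Phi$ has a minimizer, and every minimizer $\bar\alpha$ is bounded
from below. If $\Psi$ is differentiable, for instance if $\Phi$ is strictly
convex, then $\Psi'(w_{\bar\alpha})$ solves \eqref{P} and the optimal value is
$-\Lambda_\Phi(\bar\alpha)$.
\end{theorem}

\begin{proof}
Assume \eqref{normal} and subtract $\Phi(0)$ from $\Phi$. Then $\Psi$ is
real-valued, convex, nondecreasing and nonnegative, and $\Psi(s)/s\to\infty$ as
$s\to\infty$. Write $\Psi'$ for its right derivative. Note that
$L^1(\mu_i)\subset L^1(\lambda_i)$.

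\emph{Positive parts.} Take $\rho$ from Lemma~\ref{plan}. Then
$\Lambda_\Phi(\alpha)=G(w_\alpha)-\int c\rho\dd\lambda$, where
$G(w)=\int(\Psi(w)-\rho w)\dd\lambda$. Young's inequality gives
$2\rho w_+\le\Psi(w)+\Phi_+(2\rho)$, so
\begin{equation}\label{energy2}
 \Psi(w)-\rho w\ge\tfrac12\Psi(w)+\eta w_--\tfrac12\Phi_+(2\rho).
\end{equation}
The last term is integrable by \eqref{heart} and \eqref{rho}. Let $S$ now be the
set of pairs with $\Lambda_\Phi(\alpha)\le\Lambda_\Phi(0,0)$ and equal
$\lambda_i$-means. By \eqref{energy2}, $\int\Psi(w_\alpha)\dd\lambda$ and
$\norm{(w_\alpha)_-}_1$ are bounded on $S$. The common mean is at least
$-\frac12\norm{(w_\alpha)_-}_1$. Hence there is $K\ge0$ such that
$\alpha_1-K\le\int w_\alpha\dd\lambda_2$ and
$\alpha_2-K\le\int w_\alpha\dd\lambda_1$ on $S$. By Jensen's inequality there is
$R>0$ with
\begin{equation}\label{positive2}
 \int\Psi\big((\alpha_i)_+-K\big)\dd\lambda_i
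 \le\Psi(0)+\int\Psi(w_\alpha)\dd\lambda\le R\qquad(\alpha\in S,\ i=1,2).
\end{equation}

\emph{Truncation.} Put $N=K+2R/\delta$. For $\alpha\in S$ let
$\beta_i=\max(\alpha_i,-N)$, $h_i=\beta_i-\alpha_i$ and $\sigma=\Psi'(w_\beta)$.
Where $h_1(x_1)>0$, convexity and $\Psi\ge0$ give
\[
 \sigma(x_1,\cdot)\le\Psi'\big((\alpha_2)_+-N\big)
 \le\frac{\Psi((\alpha_2)_+-K)}{N-K}.
\]
Thus $\int\sigma h_1\dd\lambda\le\frac\delta2\norm{h_1}_1$, and likewise for $h_2$.
Integrating $\Psi(w_\beta)\le\Psi(w_\alpha)+\sigma\,(h_1\oplus h_2)$ yields
\eqref{gain} for $\Lambda_\Phi$. In particular, every minimizer in $S$ equals its
truncation, so all minimizers are bounded from below.

\emph{Existence.} Truncate a minimizing sequence in $S$. By \eqref{positive2} and
(a), a subsequence converges weakly in $L^1(\lambda_1)\times L^1(\lambda_2)$ to
some $\beta$ with $\beta_i\ge-N$. By \eqref{energy2} and (b),
\[
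 G(w_\beta)-\int c\rho\dd\lambda\le\inf\Lambda_\Phi<\infty .
\]
So $\Psi(w_\beta)$ is integrable by \eqref{energy2}, and $\rho\,(w_\beta)_+$ is
integrable by Young's inequality. Since
$-N\le\beta_i\le(w_\beta)_++\norm c_\infty+N$, we get $\beta_i\in L^1(\mu_i)$.
Therefore $\beta$ is a minimizer.

\emph{Marginals.} Let $\Psi$ be differentiable, let $\bar\alpha$ be a minimizer,
and put $w=w_{\bar\alpha}$ and $\bar u=\Psi'(w)$. For a bounded pair $\varphi$ put
$z=w_\varphi-w$. The quotients $(\Psi(w+tz)-\Psi(w))/t$ are integrable for $t=1$
and decrease to $\bar uz$ as $t\downarrow0$. Their integrals are at least
$\int\rho z\dd\lambda$, by comparison of $\bar\alpha$ with
$(1-t)\bar\alpha+t\varphi$. By monotone convergence, $\bar uz$ is integrable and
$\int(\bar u-\rho)z\dd\lambda\ge0$. The choices $\varphi=(0,0)$ and
$\varphi=(1,0)$ show that $\bar u\,(\bar\alpha_1\oplus\bar\alpha_2)$ and $\bar u$
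are integrable. Consequently, for all bounded $\varphi$,
\[
 \int(\bar u-\rho)(\varphi_1\oplus\varphi_2)\dd\lambda
 \ge\int(\bar u-\rho)(\bar\alpha_1\oplus\bar\alpha_2)\dd\lambda>-\infty .
\]
A linear functional that is bounded from below vanishes, so $\bar u$ has the same
marginals as $\rho$. Finally, every plan density $u$ satisfies
$cu+\Phi(u)\ge(\bar\alpha_1\oplus\bar\alpha_2)u-\Psi(w)$, with equality for
$u=\bar u$. The right-hand side has integral $-\Lambda_\Phi(\bar\alpha)$.
\end{proof}

\section{Conclusion}

The dual objective bounds the positive parts of normalized potentials. Together
with $f_i\ge\delta$, this bound makes values below a fixed level suboptimal.
Existence, $L^q$ regularity and boundedness from below thus all follow from the
one inequality \eqref{gain}, which carries over to general Young's functions.
The method depends on the lower bound for the densities, which \cite{LM} also
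assumes. For $p=2$, existence results without this bound are given in \cite{Nutz}.

\end{document}
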